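\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cbnd}{\mathcal{C}}

\begin{document}

\title{A short proof of the exponential error bound for classification with supervised manifold learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supervised embedding classifies new data through an interpolation function that extends it beyond the training set. Vural and Guillemot showed that the error of such a classifier is exponentially small in the sample size when the interpolator varies slowly compared with the margin of the embedding. Their proof rests on concentration inequalities for local averages of the interpolator. In this work, we observe that these averages satisfy a better bound with certainty, because a Euclidean ball is convex. What remains is to count the training samples near the test point. This gives a short, self-contained proof of all four forms of their theorem, for Lipschitz or RBF interpolators and for linear or nearest neighbor classifiers. The proof uses weaker hypotheses and removes one of the two terms of the error bound. Finally, we show by an example that the counting step cannot be avoided.
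\end{abstract}

\noindent\textbf{Keywords:} Supervised embeddings, generalization bounds, Lipschitz interpolation, RBF interpolation, binomial tails

\section{Introduction}
\label{sec:intro}

High-dimensional data are often classified by first mapping them to a space of low dimension where the classes lie apart. A nonlinear embedding provides coordinates for the training samples only. A test sample is therefore carried to the new space by an interpolation function $f$, and the accuracy of the classifier depends on both the margin of the embedding and the regularity of $f$.

The main theorem of \citet{VG18} quantifies this dependence. If the Lipschitz constant of $f$ is small enough relative to the margin, the probability of error decreases exponentially with the number of training samples. The theorem has four forms: Theorems 5 and 6 of that paper (in its Section 2.2) treat linear and nearest neighbor classifiers with Lipschitz interpolators, and Theorems 8 and 9 (in its Section 2.3) treat the same classifiers with radial basis function (RBF) interpolators. \citet{OV19} base an embedding algorithm on this result, and \citet{KV21} extend it to data with several modalities.

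The original proof, which is the only one we know of, has two probabilistic stages. One shows that the ball of radius $\delta$ around the test sample $x$ is likely to contain $Q$ training samples of its class. The other, which takes most of the work, shows that their average embedding is likely to be within $L\delta+\sqrt d\,\epsilon$ of $f(x)$. Here $L$ is the Lipschitz constant, $d$ is the dimension of the embedding, and $\epsilon$ is a tolerance. This second stage is carried out again, by a longer argument, for RBF interpolators.

We show that the second stage can be omitted. \emph{Each of these neighbors is mapped into the ball of radius $L\delta$ around $f(x)$, so their average always lies in that ball.} The remark applies equally to RBF interpolators, which are Lipschitz. For the nearest neighbor classifier no averaging is needed, as one neighbor suffices.

In Section \ref{sec:bounds}, we present the resulting bounds, deduce the theorem of Vural and Guillemot with its original constants, and discuss tightness and earlier work. Section \ref{sec:conc} concludes. Complete proofs are in Appendix \ref{app:proofs}, and they rely on no external result. The separability of Laplacian embeddings, which \citet{VG18} study independently of the error bound, is not considered here.

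\section{Error bounds for supervised embeddings}
\label{sec:bounds}

\subsection{Notation and setting}
\label{ssec:notation}

We adopt the model of \citet{VG18}. Each class $m\in\{1,\dots,M\}$ is described by a probability measure $\nu_m$ on a Hilbert space $H$, concentrated on its support $\M_m$. The training samples $x_1,\dots,x_N$ have labels $C_1,\dots,C_N$, and those with label $m$ are i.i.d.\ with law $\nu_m$. They are embedded as $Y=\{y_i\}_{i=1}^N\subset\R^d$. An interpolator is a function $f:H\to\R^d$ with $f(x_i)=y_i$ for all $i$.

Throughout, we fix a class $m$ having at least $N_m$ training samples, and a test sample $x\sim\nu_m$ independent of the training set. For $\delta>0$, let $B_\delta(u)$ be the open ball of radius $\delta$ around $u$, and put
\[
\eta=\eta_{m,\delta}=\inf_{u\in\M_m}\nu_m(B_\delta(u)),
\qquad
A=\{i:\ C_i=m,\ x_i\in B_\delta(x)\}.
\]
The estimated label $\hat C(x)$ is given by one of two rules.

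\textit{Linear classifier.} Each pair of classes $k\neq l$ has an affine function $h_{kl}(y)=\omega_{kl}^Ty+b_{kl}$, with $\|\omega_{kl}\|=1$ and $h_{lk}=-h_{kl}$. We set $\hat C(x)=k$ if $h_{kl}(f(x))>0$ for all $l\neq k$. If no such $k$ exists, we count an error.

\textit{Nearest neighbor classifier.} We set $\hat C(x)=C_i$ for an index $i$ minimizing $\|f(x)-y_i\|$.

The margin of the linear classifier is measured on averages of samples.

\begin{definition}
\label{def:margin}
Let $Q$ be a positive integer. The embedding $Y$ is linearly separable with $Q$-mean margin larger than $\gamma_Q$ if, for all $k\ne l$, the function $h_{kl}$ is positive on the embedded samples of class $k$, and
\[
h_{kl}\Big(\frac1Q\sum_{i\in I}y_i\Big)>\frac{\gamma_Q}{2}
\]
for every set $I$ of $Q$ indices with label $k$.
\end{definition}

As in the original proofs, probabilities are taken over both the training set and the test sample. The embedding, the interpolator and the functions $h_{kl}$ may depend on the training set in any measurable way. The constants in the hypotheses are nonrandom, and the hypotheses are assumed to hold almost surely.\footnote{If they hold only on an event $G$, the same proofs bound the probability of $G\cap\{\hat C(x)\neq m\}$.}

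\subsection{Classification with Lipschitz interpolators}
\label{ssec:lip}

In this subsection we assume that
\begin{equation}
\label{eq:lip}
\|f(u)-f(v)\|\le L\|u-v\|\qquad\text{for all }u,v\in\M_m.
\end{equation}
We begin with the probability that the test sample has few neighbors.

\begin{lemma}
\label{lem:count}
Let $0<Q<N_m\eta$, and put $T=\sum_{0\le s<Q}\binom{N_m}{s}\eta^s(1-\eta)^{N_m-s}$. Then
\[
P(|A|<Q)\le T\le\exp\left(-\frac{2(N_m\eta-Q)^2}{N_m}\right).
\]
\end{lemma}

This is the classical binomial tail bound \citep{Okamoto59,Hoeffding63}, which the original proof also uses. Appendix \ref{pf:count} derives it by computing one derivative. The next result says that the linear classifier has no other source of error.

\begin{theorem}
\label{thm:lin}
Let $Y$ be linearly separable with $Q$-mean margin larger than $\gamma_Q$, and let $f$ satisfy \eqref{eq:lip} with $L\delta\le\gamma_Q/2$. Then the linear classifier is correct whenever $|A|\ge Q$. Consequently, if $N_m\eta>Q$,
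\[
P\big(\hat C(x)\neq m\big)\le T\le\exp\left(-\frac{2(N_m\eta-Q)^2}{N_m}\right).
\]
\end{theorem}

The proof is in Appendix \ref{pf:lin}. The average of $Q$ embedded neighbors lies on the correct side of each hyperplane, at distance more than $\gamma_Q/2$. The point $f(x)$ is within $L\delta$ of this average, so it lies on the same side. With the nearest neighbor rule, a single neighbor takes the place of the average.

\begin{theorem}
\label{thm:nn}
Let $\|y_i-y_j\|>\gamma$ whenever $C_i\neq C_j$, and let $f$ satisfy \eqref{eq:lip} with $L\delta\le\gamma/2$. Then the nearest neighbor classifier is correct whenever $A\neq\emptyset$. Consequently,
\[
P\big(\hat C(x)\neq m\big)\le(1-\eta)^{N_m}.
\]
\end{theorem}

The proof is in Appendix \ref{pf:nn}. The dimension $d$ appears in neither theorem.

\subsection{RBF interpolators and the theorem of Vural and Guillemot}
\label{ssec:rbf}

An RBF interpolator $f=(f^1,\dots,f^d)$ has components
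\[
f^k(u)=\sum_{i=1}^N c_i^k\,\phi(\|u-x_i\|),
\qquad \sum_{i=1}^N|c_i^k|\le\cbnd,
\]
where the kernel $\phi$ is Lipschitz with constant $L_\phi$. Each function $u\mapsto\|u-x_i\|$ is $1$-Lipschitz, so each $f^k$ is $\cbnd L_\phi$-Lipschitz. Summing the squares over $k$ shows that \eqref{eq:lip} holds with
\begin{equation}
\label{eq:rbf}
L=\sqrt d\,\cbnd L_\phi .
\end{equation}
The results of Section \ref{ssec:lip} thus apply to RBF interpolators as they stand. We can now state the four forms of the original theorem together.

\begin{theorem}[Vural and Guillemot]
\label{thm:main}
Let $\epsilon,\delta,Q>0$ and $N_m>Q/\eta$. If $f$ is an interpolator satisfying \eqref{eq:lip}, put
\[
\Delta=L\delta+\sqrt d\,\epsilon,\qquad
r=2d\exp\left(-\frac{Q\epsilon^2}{2L^2\delta^2}\right).
\]
If $f$ is an RBF interpolator, one may instead put
\[
\Delta=\sqrt d\,\cbnd\,(L_\phi\delta+\epsilon),\qquad
r=2N\exp\left(-\frac{(Q-1)\epsilon^2}{2L_\phi^2\delta^2}\right).
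\]
Assume one of the following.
\begin{enumerate}
\item[(i)] The classifier is linear, $Y$ is linearly separable with $Q$-mean margin larger than $\gamma_Q$, and $\Delta\le\gamma_Q/2$.
\item[(ii)] The classifier is the nearest neighbor rule, the embedding satisfies
\begin{align*}
\|y_i-y_j\|&<D_{2\delta} &&\text{if } C_i=C_j \text{ and } \|x_i-x_j\|\le2\delta,\\
\|y_i-y_j\|&>\gamma &&\text{if } C_i\ne C_j,
\end{align*}
and $\Delta+D_{2\delta}\le\gamma/2$.
\end{enumerate}
Then
\begin{equation}
\label{eq:main}
P\big(\hat C(x)=m\big)\ge1-\exp\left(-\frac{2(N_m\eta-Q)^2}{N_m}\right)-r.
\end{equation}
\end{theorem}

Appendix \ref{pf:main} deduces this from Theorems \ref{thm:lin} and \ref{thm:nn} by discarding nonnegative terms. The deduction shows that $\epsilon$ and $D_{2\delta}$ can be deleted from the hypotheses, and $r$ from the conclusion.

\subsection{Tightness of the binomial bound}
\label{ssec:tight}

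One may ask whether the count of neighbors can be removed as well. The following example shows that the binomial tail $T$ is inherent in the problem.

\begin{proposition}
\label{prop:tight}
Let $0<\eta\le1/2$, $0<\theta<1$ and $\gamma_Q\ge4$, and let $Q$ and $N_1>Q/\eta$ be positive integers. There are a two-class problem in $H=\R$ with $\eta_{1,2}=\eta$, an embedding and an interpolator that satisfy the hypotheses of Theorem \ref{thm:lin} with $m=d=L=1$ and $\delta=2$, and for which
\[
P\big(\hat C(x)\ne1\big)\ge(1-\theta)\,\eta\,T.
\]
\end{proposition}

The construction is given in Appendix \ref{pf:tight}, and is not needed for the preceding results. It shows that the bound $T$ in Theorem \ref{thm:lin} is optimal up to the factor $\eta$, for every admissible sample size and every $Q$.

We can also apply Theorem \ref{thm:main} to the example with $\epsilon=\gamma_Q/2-2$, and let $\gamma_Q\to\infty$ and $\theta\to0$. Then $r\to0$, and \eqref{eq:main} gives $\eta T\le\exp(-2(N_1\eta-Q)^2/N_1)$. Hence, for $\eta\le1/2$, any proof of Theorem \ref{thm:main} also proves the tail bound of Lemma \ref{lem:count} up to the factor $\eta$.

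\subsection{Discussion of the proof in relation with earlier work}
\label{ssec:disc}

The closest work is \citet{VG18} itself. From it we keep the model, the count of the samples in $B_\delta(x)$, and the final comparison with the margin. Its Theorem 2 already uses a deterministic Lipschitz estimate for a single neighbor, to obtain an error of order $1/N_m$. Our point is that this estimate survives averaging, and therefore also yields the exponential bounds.

What we remove are the two concentration lemmas of that paper. The first (its Lemma 3) introduces the conditional mean of $f$ on $B_\delta(x)$, bounds a bias term, applies Hoeffding's inequality to each coordinate, and takes a union bound over the $d$ coordinates. The second (its Lemma 7) does this for each kernel function, distinguishes the centers inside and outside the ball, and takes a union bound over the $N$ centers. Inequality \eqref{eq:convex} below, together with \eqref{eq:rbf}, gives the conclusions of both lemmas with probability one. It also settles a question of dependence. The first lemma treats the values $f(x_i)$ as independent, which need not hold when $f$ is fitted to the same samples, whereas \eqref{eq:convex} holds for every $f$ satisfying \eqref{eq:lip}.

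The later works of \citet{OV19} and \citet{KV21} retain the tolerance $\sqrt d\,\epsilon$ and the corresponding error term. The computation behind \eqref{eq:rbf} is essentially that of \citet[Proposition 1]{OV19}, who use it for Gaussian kernels to design an objective function.

Separating a deterministic geometric statement from a sampling estimate is a familiar strategy; see \citet{RR26} for a recent account. The probability $P(A=\emptyset)$ is an expected missing mass in a metric space, studied by \citet{BK12}, and \citet[Section 3.4]{Maurer22} uses the missing mass to bound the error of smooth interpolating hypotheses. Exponential rates for nearest neighbor rules under margin conditions appear in \citet{CD14}. Our proof of Lemma \ref{lem:count} is the standard comparison of two binomial laws \citep[see, e.g.,][]{AG89}, written in differential form. We claim none of these ingredients as new.

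Finally, the shorter argument improves the sample size for the nearest neighbor rule. Theorem \ref{thm:nn} guarantees an error of at most $\alpha$ once $N_m\ge\eta^{-1}\log(1/\alpha)$, while \eqref{eq:main} requires $N_m>\frac12\eta^{-2}\log(1/\alpha)$. If $\M_m$ has intrinsic dimension $D$ and $\eta$ is of order $\delta^D$, the requirement drops from order $\delta^{-2D}$ to order $\delta^{-D}$.

\section{Conclusions}
\label{sec:conc}

We have given a short proof of the exponential error bound of Vural and Guillemot in all four of its forms. Under their conditions, a test sample can be misclassified only if its neighborhood contains too few training samples of its class, and the probability of this event is bounded by a binomial tail. No concentration property of the interpolator is required. The balance between regularity and separation reduces to one condition: $L\delta$ should be at most half the margin.

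\appendix

\section{Proofs of the results in Section \ref{sec:bounds}}
\label{app:proofs}

We write $n=N_m$, and ignore the null event on which a sample falls outside the support of its class.

\subsection{Proof of Lemma \ref{lem:count}}
\label{pf:count}

\begin{proof}
Let $p_s(t)=\binom ns t^s(1-t)^{n-s}$. For $0\le s<Q$ and $Q/n\le t<1$, the inequality $t(1-t)\le1/4$ gives
\[
\frac{d}{dt}\log p_s(t)=-\frac{nt-s}{t(1-t)}\le-4(nt-Q)\le0 .
\]
Thus $p_s$ is nonincreasing on $[Q/n,1]$, and integration from $Q/n$ to $\eta$ gives
\[
p_s(\eta)\le p_s(Q/n)\,e^{-2(n\eta-Q)^2/n}.
\]
(The endpoint $1$ causes no difficulty, as $p_s(1)=0$.) Summing over $s<Q$ and using $\sum_s p_s(Q/n)\le1$ proves the bound on $T$.

Given $x$, each of the first $n$ samples of class $m$ falls in $B_\delta(x)$ independently with probability $t=\nu_m(B_\delta(x))\ge\eta$. Hence $P(|A|<Q\mid x)\le\sum_{s<Q}p_s(t)\le T$, and we average over $x$.
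\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}
\label{pf:lin}

\begin{proof}
Suppose $|A|\ge Q$. Choose $I\subset A$ with $|I|=Q$, and let $\bar y=\frac1Q\sum_{i\in I}y_i$. By \eqref{eq:lip},
\begin{equation}
\label{eq:convex}
\|f(x)-\bar y\|\le\frac1Q\sum_{i\in I}\|f(x)-f(x_i)\|\le L\delta .
\end{equation}
Since $\|\omega_{ml}\|=1$, for every $l\ne m$ we get
\[
h_{ml}(f(x))\ge h_{ml}(\bar y)-L\delta>\gamma_Q/2-L\delta\ge0 .
\]
So $\hat C(x)=m$. The probability bound now follows from Lemma \ref{lem:count}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nn}}
\label{pf:nn}

\begin{proof}
If $i\in A$, then $\|f(x)-y_i\|\le L\delta\le\gamma/2$, while every $j$ with $C_j\neq m$ satisfies
\[
\|f(x)-y_j\|\ge\|y_i-y_j\|-\|f(x)-y_i\|>\gamma/2 .
\]
So $\hat C(x)=m$. Given $x$, the samples of class $m$ miss $B_\delta(x)$ independently, each with probability at most $1-\eta$. Hence $P(A=\emptyset)\le(1-\eta)^n$.
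\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

\begin{proof}
In the RBF case, take $L$ from \eqref{eq:rbf}. For both kinds of interpolator, \eqref{eq:lip} then holds and $L\delta\le\Delta$. Under (i), we have $L\delta\le\gamma_Q/2$, so the error is at most $T$ by Theorem \ref{thm:lin}. Under (ii), taking $i=j$ shows that $D_{2\delta}>0$, so $L\delta\le\gamma/2$. By Theorem \ref{thm:nn} the error is at most $(1-\eta)^n$, which is the term $s=0$ of $T$. In both cases, Lemma \ref{lem:count} gives \eqref{eq:main}, even with $r$ replaced by $0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}
\label{pf:tight}

\begin{proof}
Put $a=Q\gamma_Q$, $R=a+3$ and $\tau=\theta/(2Q)$. Let $\nu_1$ spread mass $\eta$ uniformly on $[0,1]$ and place mass $1-\eta$ at $R$. Let $\nu_2$ be the point mass at $-R$. Since $\eta\le1/2$, we have $\eta_{1,2}=\eta$. Draw $n=N_1$ samples from each class, and let $E$ be the event that fewer than $Q$ of them lie in $[0,1]$. Then $P(E)=T$.

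Set $f(\pm R)=\pm a$. If $E$ fails, set $f=a$ on $[0,1]$. If $E$ holds, let $Z$ consist of $0$ and the training samples in $[0,1]$, so that $|Z|\le Q$, and set
\[
f(u)=\tau-\operatorname{dist}(u,Z),\qquad u\in[0,1].
\]
The values of $f$ elsewhere play no role. In both cases $f$ is $1$-Lipschitz on $[0,1]$, and $|f(R)-f(u)|\le a+1\le R-u$ for $u\in[0,1]$. Thus $f$ is $1$-Lipschitz on each support.

Take $y_i=f(x_i)$ and $h_{12}(y)=y$. Class $2$ is mapped to $-a$. Each sample of class $1$ is mapped to $\tau$ or to $a$, and fewer than $Q$ are mapped to $\tau$. Any $Q$ of them therefore have an average of at least $a/Q=\gamma_Q$. So Definition \ref{def:margin} is satisfied, and $L\delta=2\le\gamma_Q/2$.

On $E$, the set $\{u\in[0,1]:f(u)>0\}$ has length at most $2\tau|Z|\le\theta$. Given any training set in $E$, the test sample is thus misclassified with probability at least $(1-\theta)\eta$. Multiplying by $P(E)=T$ completes the proof.
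\end{proof}

\end{document}
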